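\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfPi}{\mathbf{\Pi}}

\begin{document}
\title{An Exchange Argument for the Distortion-Perception Tradeoff of Finite Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Making a reconstructed signal look realistic usually makes it less accurate. Freirich, Weinberger and Meir showed that for finite alphabets, with any distortion matrix and any Wasserstein-$1$ perception index, this distortion-perception (DP) tradeoff is piecewise linear. Their proof rests on strong duality and on the vertices of a dual polyhedron. We prove the full theorem by a single exchange step, which shows that a solution supported inside an optimal solution is itself optimal. The proof uses no duality, extreme points, elimination of variables or induction. We also derive their closed form for binary sources directly, as one formula that covers all cases.
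\end{abstract}

\section{Introduction}
An estimator that restores a signal from a noisy measurement can be judged in two ways. Its \textit{distortion} is its expected error. Its \textit{perception index} is the distance between the law of its output and the law of the source. Blau and Michaeli \cite{blau} observed that the two criteria compete, and introduced the \textit{distortion-perception (DP) function} to measure the conflict.

Freirich, Weinberger and Meir \cite[Thm.~6]{fwm} determined the shape of this function for finite channels. For every distortion matrix, and for the Wasserstein-$1$ index of every metric, it is convex, non-increasing, eventually constant, and made of finitely many linear pieces. The first three properties are elementary, and the substance lies in the last.

In this paper, we obtain the last property from one observation. If a solution $z'$ vanishes wherever an optimal solution $z$ does, then $z$ contains a small multiple of $z'$. Any improvement of $z'$ would therefore improve $z$, so $z'$ is optimal too. Each support of an optimal solution thus gives a straight piece of the curve, and there are finitely many supports. We then give a short proof of the binary formula \cite[Thm.~9]{fwm}. Both proofs are self-contained, and references serve only for credit and comparison.

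\section{Preliminaries}
\subsection{The distortion-perception tradeoff}
Let $X$ be a source and $Y$ its measurement. An estimator $\hat X$ takes values in the source alphabet and is drawn from a kernel $p_{\hat X|Y}$, independently of $X$ given $Y$. For a distortion measure $d$ and a divergence $d_p$, the DP function of \cite{blau} is
\begin{equation}
D(P)\triangleq\min_{p_{\hat X|Y}}\left\{\EE[d(X,\hat X)]: d_p(p_X,p_{\hat X})\le P\right\},
\label{eq:dp}
\end{equation}
for $P\ge0$. We call $D$ \textit{piecewise linear} if $[0,\infty)$ is a finite union of closed intervals, on each of which $D$ is affine. Cutting at all the endpoints gives the usual description by consecutive pieces, and shows that such a function is continuous. A \textit{breakpoint} is a point $P>0$ where the slope changes.

\subsection{Related work}
The DP function was computed in \cite{fmm} for squared error with the Wasserstein-$2$ index, and in \cite{qian} for binary sources with Hamming distortion and total variation. See \cite{overview} for its counterpart in lossy compression.

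For finite channels, \cite{fwm} wrote $D(P)$ as a linear program with $P$ on the right-hand side, and we keep that formulation. Piecewise linearity of such value functions is classical, and has two standard proofs.

The first goes through the dual program \cite[Sec.~5.2]{bt}, as in \cite{fwm} and recently \cite[Cor.~7]{nemesch}. In \cite{fwm} it takes strong duality, a rank argument to show that the dual polyhedron has a vertex, and the theorems that the optimum is attained at a vertex and that vertices are finite in number.

The second notes that the epigraph of the value function is a linear image of a polyhedron, hence a polyhedron; \cite{flamich} recently treated a rate-distortion function this way. This is brief, but the quoted projection theorem carries the whole difficulty. It is proved by Fourier--Motzkin elimination, an induction on the variables, or by first generating the polyhedron from finitely many extreme points and rays \cite[Secs.~2.7, 2.8, 4.9]{bt}. Our proof replaces the machinery of either route by one perturbation, applied once.

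The perturbation itself is a familiar one. It is the replacement argument showing that optimality of a transport plan is inherited by its restrictions \cite[Thm.~4.6]{villani}. Its conclusion is akin to the fact that the efficient set of a multicriteria linear program is a union of faces \cite{yz}. Parameter intervals attached to supports of optimal solutions are studied in sensitivity analysis \cite{am,ght}. Our contribution is only to point out that this step suffices to prove the theorem, with no linear programming theory behind it. For binary sources, we use the greedy estimator described in \cite{fwm}, and check its optimality in the manner of the Neyman--Pearson lemma.

\section{Problem formulation}
From here on, $X$ and $Y$ take values in finite sets $\X$ and $\Y$, with $p_Y(y)>0$ for all $y$, and $d:\X\times\X\to\mathbb{R}$ is arbitrary. An estimator is a matrix $\bfQ$ with entries $\bfQ_{\hat x|y}=\Pr\{\hat X=\hat x\mid Y=y\}$. Writing $\bullet$ for the entrywise inner product, its distortion is $\rho\bullet\bfQ$, where
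\begin{equation}
\rho_{\hat x,y}\triangleq\sum_{x}p_{X,Y}(x,y)\,d(x,\hat x).
\end{equation}
Let $\bfH$ be any metric on $\X$. As in \cite{fwm}, we scale it to take values in $[0,1]$, which only rescales $P$. The perception index $d_p$ is
\begin{equation}
W_{1,H}(p_X,p_{\hat X})\triangleq\min_{\bfPi}\ \bfH\bullet\bfPi,
\label{eq:w1}
\end{equation}
where $\bfPi$ ranges over the compact set of couplings of $p_X$ and $p_{\hat X}$. The Hamming metric gives total variation.

\begin{proposition}
\label{prop:flat}
If $P\ge1$, then $D(P)=D^*\triangleq\sum_y\min_{\hat x}\rho_{\hat x,y}$.
\end{proposition}
\begin{proof}
Since $W_{1,H}\le1$, every estimator is allowed. It is then best to map each $y$ to a minimizer of $\rho_{\hat x,y}$.
\end{proof}

\section{Linear Programming formulation}
Following \cite[Eq.~(13)]{fwm}, we optimize over the estimator and the coupling together. A \textit{plan} is a triple $z=(\bfQ,\bfPi,\varepsilon)$ with non-negative entries, where $\varepsilon$ is a scalar slack and, for all $y,x,\hat x$,
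\begin{equation}
\begin{gathered}
\sum_{\hat x}\bfQ_{\hat x|y}=1,\qquad \sum_{\hat x}\bfPi_{x,\hat x}=p_X(x),\\
\sum_x\bfPi_{x,\hat x}=\sum_y p_Y(y)\bfQ_{\hat x|y}.
\end{gathered}
\label{eq:plan}
\end{equation}
These equations say that $\bfQ$ is an estimator and that $\bfPi$ couples $p_X$ with its output law. The \textit{cost} and the \textit{level} of a plan are the linear functions
\begin{equation}
c(z)\triangleq\rho\bullet\bfQ,\qquad h(z)\triangleq\bfH\bullet\bfPi+\varepsilon .
\end{equation}
By \eqref{eq:w1}, an estimator is allowed in \eqref{eq:dp} exactly when it is part of a plan of level $P$. Hence
\begin{equation}
D(P)=\min\{c(z): z\text{ is a plan},\ h(z)=P\}.
\label{eq:lp}
\end{equation}
A plan is \textit{optimal} if it is cheapest at its own level, that is, if $c(z)=D(h(z))$.

\begin{proposition}
\label{prop:basic}
The minimum in \eqref{eq:lp} is attained for every $P\ge0$, and $D$ is non-increasing and convex.
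\end{proposition}
\begin{proof}
The plans of level $P$ form a compact set. It contains the plan $\bfQ_{\hat x|y}=p_X(\hat x)$, $\bfPi=\mathrm{diag}(p_X)$, $\varepsilon=P$, so the minimum exists. Increasing $\varepsilon$ raises the level at no cost, so $D$ is non-increasing. Mixing two optimal plans mixes their levels and their costs with the same weights, so $D$ is convex.
\end{proof}

\section{Main results}
\subsection{Piecewise linearity by exchange}
We can now prove the structure theorem of \cite{fwm}.

\begin{theorem}[{\cite[Thm.~6]{fwm}}]
\label{thm:main}
On $[0,\infty)$, the function $D$ is piecewise linear and non-increasing, and its slope is non-decreasing. There is a $P^*\in[0,1]$ such that $D(P)=D^*$ whenever $P\ge P^*$.
\end{theorem}

We view plans as vectors. The \textit{support} of a plan is the set of coordinates where it is positive, and $\Z_S$ denotes the convex set of plans that vanish outside a set $S$ of coordinates. The idea is that when $S$ is the support of an optimal plan, all of $\Z_S$ is optimal.

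\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:flat} and~\ref{prop:basic}, only piecewise linearity remains. Fix $P\ge0$, an optimal plan $z$ of level $P$, and its support $S$.

Let $z'\in\Z_S$, and let $w$ be any plan with $h(w)=h(z')$. Since $z'$ vanishes wherever $z$ does, $z\ge tz'$ for some $t>0$. Then
\begin{equation}
z-tz'+tw
\label{eq:exchange}
\end{equation}
is non-negative, satisfies \eqref{eq:plan}, and has level $P$. It cannot cost less than $z$, so $c(w)\ge c(z')$. Thus $z'$ is optimal:
\begin{equation}
D(h(z'))=c(z')\quad\text{for all } z'\in\Z_S.
\label{eq:face}
\end{equation}

As $\Z_S$ is convex and $c,h$ are linear, \eqref{eq:face} says that $D$ is affine on the interval $h(\Z_S)$, which contains $P$. This interval is closed, because in $\Z_S$ the pair $(\bfQ,\bfPi)$ ranges over a compact set, while $\varepsilon$ is either zero or free in $[0,\infty)$. There are finitely many sets $S$, so finitely many such intervals cover $[0,\infty)$.
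\end{proof}

The breakpoints are described in \cite[Cor.~7, Thm.~8]{fwm} through dual vertices. Those supplementary statements concern the dual program, and we neither use nor reprove them. Our argument gives a primal description instead.

\begin{corollary}
Every breakpoint of $D$ belongs to the finite set
\begin{equation}
\Big\{\min_{z\in\Z_S}h(z):\ \Z_S\neq\emptyset\Big\},
\end{equation}
which is determined by $p_X$, $p_Y$ and $\bfH$, and does not depend on the distortion measure.
\end{corollary}
\begin{proof}
Let $P$ be a breakpoint. One of the finitely many closed intervals $h(\Z_S)$ in the cover contains $[P,P+\delta]$ for some $\delta>0$. Since $D$ is affine on that interval, $P$ must be its left endpoint.
\end{proof}

\begin{remark}
Symmetry and the triangle inequality were never used. Theorem~\ref{thm:main} holds for every matrix $\bfH$ with entries in $[0,1]$ and zero diagonal.
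\end{remark}

\subsection{A single formula for channels with binary sources}
Now let $\X=\{x_1,x_2\}$ and $p=p_X(x_1)$. Up to scale, $\bfH$ is the Hamming metric, so we take the perception index to be $|m-p|$, where $m=\Pr\{\hat X=x_1\}$. Write $a_+=\max\{a,0\}$ and
\begin{equation}
u_y\triangleq\frac{\rho_{x_1,y}-\rho_{x_2,y}}{2p_Y(y)},\qquad F(u)\triangleq\Pr\{u_Y\le u\}.
\end{equation}

\begin{theorem}
\label{thm:binary}
For every $P\ge0$,
\begin{equation}
\begin{aligned}
D(P)=D^*&+2\int_0^\infty\big(p-P-F(u)\big)_+\,du\\
&+2\int_{-\infty}^0\big(F(u)-p-P\big)_+\,du.
\end{aligned}
\label{eq:binary}
\end{equation}
\end{theorem}

\begin{proof}
Given $Y=y$, the output $x_1$ costs $2(u_y)_+$ more than the better of the two outputs, and $x_2$ costs $2(-u_y)_+$ more. Put $A=\{\hat X=x_1\}$ and $B_u=\{u_Y\le u\}$. Writing each positive part as the integral of an indicator gives
\begin{equation}
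\begin{aligned}
\EE[d(X,\hat X)]=D^*&+2\int_0^\infty\Pr(A\setminus B_u)\,du\\
&+2\int_{-\infty}^0\Pr(B_u\setminus A)\,du.
\end{aligned}
\label{eq:layers}
\end{equation}
The integrands are at least $(m-F(u))_+$ and $(F(u)-m)_+$, respectively, with equality when $A$ and $B_u$ are nested. Since $p-P\le m\le p+P$, this proves ``$\ge$'' in \eqref{eq:binary}.

For the converse, let $m$ be the point of $[p-P,p+P]$ nearest to $F(0)$. It lies between $p$ and $F(0)$, hence in $[0,1]$. Assign symbols $y$ to $x_1$ in increasing order of $u_y$ until mass $m$ is reached, randomizing on the last one, and assign the rest to $x_2$. Then $A$ and $B_u$ are nested for every $u$. If $m>F(u)$ for some $u\ge0$, then $m>F(0)$, so $m=p-P$. If $m<F(u)$ for some $u<0$, then $m<F(0)$, so $m=p+P$. Thus each integrand in \eqref{eq:layers} is either zero or equal to its counterpart in \eqref{eq:binary}, which proves ``$\le$''.
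\end{proof}

The three cases of \cite[Thm.~9]{fwm} follow because $F$ is a step function. List the non-zero values $u_y$, together with $u_0=0$, as
\[
u_{-N}\le\dots\le u_{-1}<u_0<u_1\le\dots\le u_M .
\]
If $p\ge F(0)$, the second integral in \eqref{eq:binary} vanishes. With $P_i^*=p-F(u_i)$, we get
\begin{equation}
D(P)=D^*+2\sum_{i=0}^{M-1}(u_{i+1}-u_i)(P_i^*-P)_+ .
\end{equation}
So $D=D^*$ beyond $P_0^*$, and the slope is $-2u_i$ on $[P_i^*,P_{i-1}^*]\cap[0,\infty)$. If $p\le F(0^-)$, the first integral vanishes. With $P_i^*=F(u_{-i-1})-p$, we get
\begin{equation}
D(P)=D^*+2\sum_{i=0}^{N-1}(u_{-i}-u_{-i-1})(P_i^*-P)_+ .
\end{equation}
Finally, if $F(0^-)\le p\le F(0)$, both integrals vanish and $D\equiv D^*$.

\end{document}
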